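# Exact Local Identification of Direct Causes and Effects in the Presence of Latent Variables and Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Under latent variables and selection bias, local causal discovery methods aim to return the edges of the partial ancestral graph (PAG) at a target $T$. These edges need not be direct causal relations, and they omit part of what conditional independences reveal about such relations. We characterize exactly which triples (direct causes of $T$, direct effects of $T$, variables confounded with $T$) occur in some causal DAG with the observed independences. This gives a polynomial-time necessary and sufficient criterion for a direct cause to be identifiable, whereas deciding whether a whole triple occurs is NP-complete. We then give a local algorithm that returns all possible triples together with all PAG marks at $T$. It examines Markov blankets only near $T$ and around paths that avoid the edges of unshielded colliders. The result strengthens the main theorem of Li et al. (2026a). It also repairs that theorem, whose completeness claim fails on a seven-variable DAG.

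## 1 Introduction

Many studies ask only what directly causes one variable and what that variable directly affects. Li et al. (2026a) proposed the algorithm LoCaLS for this task, allowing latent variables and selection bias. Their Theorem 5 states that, given a conditional independence (CI) oracle, LoCaLS recovers the edges and marks of the global PAG at the target.

Those marks describe ancestry, including ancestry of selection variables. In the running example of Li et al., the PAG contains $T\to K$ although $T$ is not a cause of $K$ in the underlying DAG. The marks also lose identifiable information.

**Example 1 (Same Marks, Different Causes).** Consider the DAG with edges $A\to X\leftarrow B$, $X\to T$, $Z\to T$ and $R\to T$, and a second DAG that also contains $X\to Z$. Both PAGs have the edges $X\to T$, $Z\circ\!\!\to T$ and $R\circ\!\!\to T$ at the target. In the first case, $X$ is a direct cause of $T$ in every DAG with the same independences. In the second it need not be, since $X\to T$ can be replaced by a latent common cause of $Z$ and $T$. There the independences show that at least one of $X$ and $Z$ is a direct cause. Both claims follow from Theorem 1.

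This leads to the question we answer.

> ★ *What exactly do the observed independences imply about the direct causes, direct effects and confounders of a target, and can all of it be learned locally?*

Our contributions are the following.

- We characterize the local structures of all DAGs that fit the independences, with any number of latent and selection variables (Theorem 1). We deduce a complete criterion for identifiable direct causes (Theorem 2).
- We show that LoCaLS can stop before the marks at the target are determined (Proposition 2). We give a checkable condition under which locally learned arrowheads are final (Theorem 3).
- We propose ExactLocal, which returns the exact set of local structures and all PAG marks at the target, under the same assumptions as LoCaLS (Theorem 4). On some bounded-degree graphs it examines $O(1)$ Markov blankets while LoCaLS examines all of them.

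## 2 Related Work

**Local structure learning.** Expanding one Markov blanket at a time goes back to Wang et al. (2014). It was extended to latent variables by Xie et al. (2024), to selection bias by Li et al. (2026a), and to cycles by the LoCL algorithm of Li et al. (2026b). The last three aim at the PAG marks around the target. We reuse their blanket-based tests.

**Global structure learning.** FCI with the rules of Zhang (2008a) recovers all invariant marks. Akbari et al. (2021) reduce the number of tests using blankets. Edges common to all equivalent causal graphs can be sought by global SAT solving (Hyttinen et al., 2013) or by enumeration (Subramani, 2016).

**Causal interpretation of ancestral graphs.** The closest work is by Borboudakis et al. (2012), who decide whether an edge of a single MAG must be a direct cause, and by Mooij and Claassen (2020), who give sufficient conditions on a PAG. Both exclude selection bias and use the visible edges of Zhang (2008b). The idea that confounding can imitate a direct edge, which underlies case (II) of Theorem 1, comes from this line of work. Chen and Mooij (2026) develop a causal calculus and pairwise causal criteria for PAGs under selection bias. Possible orientations at one vertex are characterized by Maathuis et al. (2009) for DAGs and by Wang et al. (2023) for MAGs. Our condition (1) is modelled on the mark changes of Zhang and Spirtes (2005).

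We know of no earlier characterization, local or global, of the target's possible neighborhoods in the underlying DAG.

## 3 Preliminaries

Sets are bold and graphs calligraphic. The sets $\mathrm{An}$, $\mathrm{De}$ and $\mathrm{Ant}$ of ancestors, descendants and anterior vertices include their arguments. We write $\mathrm{Pa}$, $\mathrm{Ch}$, $\mathrm{Sp}$ and $\mathrm{Adj}$ for parents, children, spouses and adjacent vertices. Appendix A states the known results we use.

### 3.1 SCMs with Latent Variables and Selection Bias

A structural causal model has a DAG $\mathcal D$ over observed, latent and selection variables $\mathbf O\cup\mathbf L\cup\mathbf S$, with $n=|\mathbf O|$. The data follow $P_{\rm obs}=P(\mathbf O\mid\mathbf S=\mathbf s)$. We assume the causal Markov and faithfulness conditions: $X\perp Y\mid\mathbf Z$ in $P_{\rm obs}$ exactly when $\mathbf Z\cup\mathbf S$ d-separates $X$ and $Y$.

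**Definition 1 (Local Structure).** Let $X,Y\in\mathbf O$ be distinct. Then $X$ is a *direct cause* of $Y$, and $Y$ a *direct effect* of $X$, if some directed path from $X$ to $Y$ has only latent intermediate vertices. They are *confounded* if a latent vertex has such a path to each of them. The *local structure* of $T$ is the triple $(\mathbf C,\mathbf E,\mathbf H)$ of its direct causes, its direct effects and the variables confounded with it.

### 3.2 Ancestral Graphs

The DAG induces a maximal ancestral graph (MAG) $\mathcal M_{\mathcal D}$ over $\mathbf O$ with the same separations. Two vertices $X,Y$ are adjacent if $\mathcal D$ has an *inducing path* between them, meaning that its non-colliders are latent and its colliders lie in $\mathrm{An}_{\mathcal D}(\{X,Y\}\cup\mathbf S)$. The mark at $X$ is a tail if $X\in\mathrm{An}_{\mathcal D}(\{Y\}\cup\mathbf S)$, and an arrowhead otherwise.

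A *member* is a MAG Markov equivalent to $\mathcal M_{\mathcal D}$. The PAG $\mathcal P$ shows the marks common to all members and has circles elsewhere. An asterisk denotes any mark. A path from $X$ is *potentially anterior* if none of its edges has an arrowhead at the end nearer to $X$.

Let $\mathrm{In}(V)=\{W:W\ast\!\!\to V\text{ in }\mathcal P\}$ be the set of *in-neighbors* of $V$. Edges of $\mathcal P$ without arrowheads are *block edges*, and the connected components they define are *blocks*. All vertices of a block $\mathbf K$ have the same set $\mathrm{In}(\mathbf K)$ of in-neighbors (Lemma 1). The components defined by the bidirected edges of $\mathcal P$ are *districts*.

The Markov blanket is $\mathrm{MB}(X)=\{Y:X\not\perp Y\mid\mathbf O\setminus\{X,Y\}\}$. The sets $\mathrm{MB}^+(X)$ and $\mathrm{Adj}^+(X)$ also contain $X$. All operators extend to sets by union.

### 3.3 Problem Formulation

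A DAG over $\mathbf O$ and any finite sets of latent and selection variables is *compatible* if it entails exactly the CI relations of $P_{\rm obs}$. The *identified set* $\mathcal I(T)$ consists of the local structures of $T$ in all compatible DAGs. A statement about the local structure follows from the CI relations precisely when it holds throughout $\mathcal I(T)$. Our goal is to compute $\mathcal I(T)$ and the edges of $\mathcal P$ at $T$ without learning all of $\mathcal P$.

## 4 Local Causal Structure Learning

The problem has two parts.

> ★ ***Q1.*** *Which local structures are compatible with a PAG?*
>
> ★ ***Q2.*** *When has a local search seen enough to determine them?*

Sections 4.1 and 4.2 answer these questions, and Section 4.3 gives the algorithm. All proofs are in Appendix B.

### 4.1 The Identified Set under Latent Variables and Selection Bias

We replace the infinitely many compatible DAGs by a finite family of mixed graphs.

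**Definition 2 (Canonical MAG).** An orientation of a block $\mathbf K$ makes each of its edges directed or undirected. It is *valid* if it has no directed cycle, no unshielded collider, no arrowhead at an end of an undirected edge, and no undirected edge unless $\mathrm{In}(\mathbf K)=\emptyset$. A *canonical MAG* is obtained from $\mathcal P$ by orienting every block validly and turning every $\circ\!\!\to$ into $\to$.

**Definition 3 (Bow Graph).** Take a canonical MAG and add $Z\leftrightarrow Y$ beside some of its directed edges $Z\to Y$. Each such pair is a *bow*, written $Z\Rightarrow Y$. The result is a *bow graph* if, for each bow $Z\Rightarrow Y$, the vertex $Z$ has no undirected edge and, in the enlarged graph,

$$\mathrm{Pa}(Z)\subseteq\mathrm{Pa}(Y),\qquad \mathrm{Sp}(Z)\setminus\{Y\}\subseteq\mathrm{Sp}(Y).\tag{1}$$

A vertex of a bow graph is *free* if no edge has an arrowhead at it.

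**Theorem 1 (Identified Set).** *A triple $(\mathbf C,\mathbf E,\mathbf H)$ belongs to $\mathcal I(T)$ if and only if some bow graph satisfies (I) or (II).*

**(I)** *$T$ is free, $\mathbf C$ consists of undirected neighbors of $T$, $\mathbf E\subseteq\mathrm{Adj}(T)\setminus\mathbf C$ and $\mathbf H\subseteq\mathrm{Adj}(T)$. Moreover, $\mathbf C\cup\mathbf H$ is a clique, and the vertices of $\mathbf H\cap\mathrm{Ch}(T)$ are pairwise spouses.*

**(II)** *$T$ has no undirected edge, $\mathbf C\subseteq\mathrm{Pa}(T)$, $\mathbf E\subseteq\mathrm{Ch}(T)$, and:*

- *(a) each $X\in\mathrm{Pa}(T)\setminus\mathbf C$ is free, or has $X\Rightarrow T$, or has $X\to Z\Rightarrow T$ for some $Z\in\mathrm{An}(\mathbf C)$;*
- *(b) each $Y\in\mathrm{Ch}(T)\setminus\mathbf E$ has $Z\Rightarrow Y$ for some $Z\in\mathbf E\cup\{T\}$;*
- *(c) each vertex of $\mathbf H$ is a spouse or a free parent of $T$.*

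Case (I) covers the DAGs in which $T$ is an ancestor of a selection variable. Case (II) covers the others.

For a single pair of variables, no search over bow graphs is needed. Write $X\rightsquigarrow Y$ if $X,Y$ are adjacent and $Y\notin\mathrm{In}(X)$. Following Zhang (2008b), call this relation *visible* if $\mathcal P$ has a path $W\ast\!\!\to V_1\leftrightarrow\cdots\leftrightarrow V_m=X$, with $m\ge1$, such that $W$ is not adjacent to $Y$ and $V_i\rightsquigarrow Y$ for all $i$. Visibility can be checked by graph search.

**Theorem 2 (Identifiable Direct Causes).** *$X$ is a direct cause of $Y$ in every compatible DAG if and only if $X\rightsquigarrow Y$ holds and is visible, and $Z\rightsquigarrow Y$ is visible whenever $X\rightsquigarrow Z\rightsquigarrow Y$.*

Whole triples admit no polynomial-time criterion unless P = NP.

**Proposition 1.** *Given a MAG, a target $T$ and a triple, deciding whether the triple lies in $\mathcal I(T)$ is NP-complete.*

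### 4.2 Foundations of Local Structure Learning

LoCaLS and LoCL process only variables with a potentially anterior path to $T$ in the current graph. This can be too little, even for the marks.

**Proposition 2.** *There are two DAGs on seven variables, without latent or selection variables, whose PAGs differ in a mark at $T$ and on which LoCaLS gives the same output. The same holds for LoCL.*

For $\mathbf N\subseteq\mathbf O$, let $\mathcal P_{\mathbf N}$ be the PAG of the *induced subgraph* $\mathcal M_{\mathcal D}[\mathbf N]$. This generally differs from the PAG of the marginal on $\mathbf N$. Call $V\in\mathbf N$ *interior* if $\mathrm{MB}(V)\subseteq\mathbf N$.

**Definition 4 (Settled Block).** A block of $\mathcal P_{\mathbf N}$, and each of its vertices, is *settled* if this can be derived by the following rules:

1. all its vertices are interior;
2. it has an interior in-neighbor in $\mathcal P_{\mathbf N}$;
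3. a bidirected edge of $\mathcal P_{\mathbf N}$ joins it to a settled block.

**Theorem 3 (Settled Blocks Are Final).** *A settled block of $\mathcal P_{\mathbf N}$ is a block of $\mathcal P$ with the same in-neighbors. Every edge of $\mathcal P_{\mathbf N}$ that meets it has the same arrowheads in $\mathcal P$.*

### 4.3 The ExactLocal Algorithm

To *probe* $X$ is to compute $\mathrm{MB}(X)$ and then test $X\perp W\mid\mathbf Z$ for all $W\in\mathrm{MB}(X)$ and $\mathbf Z\subseteq\mathrm{MB}(X)\setminus\{W\}$. The algorithm makes no other tests. By (K3), a probe yields $\mathrm{Adj}(X)$ and a separator for each non-neighbor. Hence, by (K4) and (K5), probing all of $\mathbf N$ yields the arrowheads of $\mathcal P_{\mathbf N}$.

A probe also detects directed paths that leave the explored region. For $\mathbf B\subseteq\mathrm{Adj}(X)$, define $\mathrm{Reach}(X,\mathbf B)$ as follows. Start from $\mathbf B$. Repeatedly add a vertex $W\in\mathrm{MB}(X)\setminus\mathrm{Adj}(X)$ that is dependent on $X$ given every subset of $\mathrm{MB}(X)\setminus\{W\}$ disjoint from the current set.

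Let $\mathbf J_X$ be the set of settled vertices in $\mathrm{MB}^+(X)$. A *configuration at $X$* consists of:

- an orientation of the block edges meeting $\mathbf J_X$ that extends to valid orientations of their blocks;
- a set of bows within $\mathbf J_X$ that meets the requirements of Definition 3.

**Algorithm 1 (ExactLocal).** The input is the target $T$ and a CI oracle.

1. Starting from $T$, find and probe all of $\mathbf N=\mathrm{MB}^+(\mathrm{MB}^+(\mathrm{Adj}^+(T)))$.
2. While a block of $\mathcal P_{\mathbf N}$ meeting $\mathrm{Adj}^+(T)$ contains a non-interior vertex, choose such a vertex $V$ closest to $\mathrm{Adj}^+(T)$ along block edges. Probe the vertices of $\mathrm{MB}(V)$, add them to $\mathbf N$, and recompute the arrowheads.
3. Output every triple for which some configuration at $T$ satisfies (I) or (II). In (II)(a), replace "$Z\in\mathrm{An}(\mathbf C)$" by "$\mathbf C$ meets $\{Z\}\cup\mathrm{Reach}(Z,\mathrm{Ch}(Z))$".
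4. Output the edges of $\mathcal P_{\mathbf N}$ at $T$ with their arrowheads. For each remaining mark, let $X$ be its end of the edge and $Y$ the other end. Output a circle in the following two cases, and a tail otherwise.
   - The edge is a block edge, and its block has a valid orientation containing $Y\to X$.
   - The edge is not a block edge, and there are a configuration at $X$ and a set $\mathbf A$ with $Y\in\mathbf A\subseteq\mathrm{Ch}(X)$ such that every directed edge from $\{X\}\cup\mathrm{Reach}(X,\mathrm{Ch}(X)\setminus\mathbf A)$ to $\mathbf A$ belongs to a bow.

Let $\mathbf R(T)$ be the set of vertices joined to $\mathrm{Adj}^+(T)$ by a path, possibly trivial, none of whose edges lies in an unshielded collider of $\mathcal P$.

**Theorem 4 (Soundness and Completeness of ExactLocal).** *Assume the causal Markov and faithfulness conditions and a CI oracle. Then ExactLocal*

1. *returns exactly the identified set $\mathcal I(T)$;*
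2. *returns exactly the edges of $\mathcal P$ at $T$, with both marks of each;*
3. *probes only variables in $\mathrm{MB}^+\big(\mathrm{MB}^+(\mathrm{Adj}^+(T))\cup\mathbf R(T)\big)$.*

Part 2 is the guarantee stated for LoCaLS. Part 1 gives strictly more by Example 1, and no method based on CI relations can exclude a further triple. Background knowledge about the local structure is incorporated exactly by discarding the triples that violate it.

### 4.4 Complexity Analysis

Let $r$ be the number of probes and $k$ the largest blanket size of a probed variable. Step 2 chooses only vertices of $\mathbf R(T)$, each at most once (Appendix B.5). Thus

$$r\le(k+1)^3+k\,|\mathbf R(T)|,$$

and there are at most $r(n+k2^k)$ CI tests. Each $X\in\mathrm{Adj}^+(T)$ has $2^{O(k^2)}$ candidate configurations, and extendability is checked in polynomial time (Lemma 7). The remaining computation therefore takes $2^{O(k^2)}\mathrm{poly}(n)$ time.

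**Example 2.** Take a complete binary tree directed toward its root $T$, and give $T$ one more parent $A$ with no other edges. The mark at $A$ is a circle, and every variable is an ancestor of $T$. LoCaLS therefore processes all $n$ variables, which takes $\Theta(n^2)$ tests when blankets are found as above. Here every edge lies in an unshielded collider and $k\le5$, so ExactLocal makes $O(1)$ probes and $O(n)$ tests.

On other graphs ExactLocal can cost more than LoCaLS, because of Step 1 and the enumeration. Proposition 2 shows that some additional tests are unavoidable.

## 5 Conclusion and Future Work

We determined what CI relations imply about the direct causes, direct effects and confounders of a target, and showed how to learn it locally. The results concern the oracle setting, and we report no experiments. Finite-sample guarantees, feedback, and constraints beyond conditional independence remain open.

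## A Supplementary Preliminaries

A path $\langle W,V_1,\dots,V_m,A,B\rangle$ with $m\ge1$ *discriminates* $A$ if $W,B$ are non-adjacent and each $V_i$ is a collider on it and a parent of $B$. A *collider path* is one whose non-endpoints are all colliders.

**(K1)** In a DAG or MAG, $X$ and $Y$ are connected given $\mathbf Z$ iff they are joined by an *open walk*, whose colliders lie in $\mathbf Z$ and whose other vertices do not (Koster, 2002). We use this as the definition for graphs with parallel edges. In a DAG, d-separation equals separation in the moral graph of $\mathrm{An}(\{X,Y\}\cup\mathbf Z)$ (Lauritzen, 1996).

**(K2)** An ancestral graph is maximal iff no non-adjacent $X,Y$ are joined by a collider path within $\mathrm{An}(\{X,Y\})$. In a MAG, non-adjacent $X,Y$ are separated by $\mathrm{Ant}(\{X,Y\})\setminus\{X,Y\}$. Every MAG is induced by some DAG (Richardson and Spirtes, 2002).

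**(K3)** In any member, $\mathrm{MB}(X)$ consists of the vertices joined to $X$ by a collider path, and it separates $X$ from all other vertices. Non-adjacent $X,Y$ are separated by $(\mathrm{Ant}(\{X,Y\})\cap\mathrm{MB}(X))\setminus\{Y\}$. These facts appear in Li et al. (2026a) and follow from the augmentation criterion (Richardson and Spirtes, 2002, Theorem 3.18).

**(K4)** Two MAGs are equivalent iff they have the same skeleton, the same unshielded colliders, and the same collider status for the discriminated vertex on every path that is discriminating in both (Spirtes and Richardson, 1997). A discriminated vertex, or the middle of an unshielded triple, lies in no separator of the endpoints if it is a collider, and in every separator otherwise. The vertices $V_i$ of a discriminating path lie in every separator (Ali et al., 2009).

**(K5)** Starting from circles, the following sound rules produce all arrowheads of $\mathcal P$ (Zhang, 2008a). Rule R0 is applied first.

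- R0: orient the unshielded colliders.
- R1: if $W\ast\!\!\to X\circ\!\!-\!\!\ast Y$ and $W,Y$ are non-adjacent, orient $X\to Y$.
- R2: if $X\to V\ast\!\!\to Y$ or $X\ast\!\!\to V\to Y$, orient an edge between $X$ and $Y$ as $X\ast\!\!\to Y$.
- R3: if $A\ast\!\!\to Y\leftarrow\!\!\ast B$ and $A\ast\!\!-\!\!\circ X\circ\!\!-\!\!\ast B$ with $A,B$ non-adjacent, orient an edge between $X$ and $Y$ as $X\ast\!\!\to Y$.
- R4: on a discriminating path as above, orient $A\to B$ if $A$ lies in the separator of $W$ and $B$, and $V_m\leftrightarrow A\leftrightarrow B$ otherwise.

**(K6)** If $A\ast\!\!\to B\circ\!\!-\!\!\ast C$ in $\mathcal P$, then $A\ast\!\!\to C$, and this edge is not bidirected when $A\to B$. No edge points into an end of a tail–circle edge. Some member $\mathcal M_0$ has no bidirected edges other than those of $\mathcal P$ (Zhang, 2008a, Lemmas A.1, A.2 and 4.1, Theorem 2).

## B Proofs

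### B.1 Blocks and Bow Graphs

The first lemma collects familiar consequences of (K6).

**Lemma 1.** *The following hold in any PAG.*

- *(a) Vertices of a block have the same in-neighbors. In particular, no edge within a block has an arrowhead.*
- *(b) If $A\leftrightarrow B$, then $A\leftrightarrow C$ for every $C$ in the block of $B$.*
- *(c) If there is a potentially anterior path from $X$ to $Y$, then $Y\notin\mathrm{In}(X)$, and some vertex in the block of $X$ is an ancestor of $Y$ in $\mathcal M_0$.*
- *(d) A block with in-neighbors has a valid orientation in which any one prescribed vertex is a source.*

*Proof.* (a) Let $A\ast\!\!\to B$, and let a block edge join $B$ and $C$. That edge is neither undirected nor tail–circle, so it has two circles. Then (K6) gives $A\ast\!\!\to C$.

(b) It suffices to treat $C$ adjacent to $B$. By (a), $A\ast\!\!\to C$. A circle at $A$ would give $B\ast\!\!\to C$ by (K6). A tail at $A$ would contradict $A\leftrightarrow B$, again by (K6).

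(c) If the path uses only block edges, apply (a). Otherwise, (a) and (b) show that the first vertex of each non-block edge on it is, in $\mathcal M_0$, a parent of the entire next block. Let $X'$ be the first such vertex. It is a proper ancestor of $Y$ in $\mathcal M_0$, so $Y\notin\mathrm{In}(X')=\mathrm{In}(X)$.

(d) In $\mathcal M_0$ the block is a DAG without unshielded colliders, so it is chordal. A chordal graph has a perfect elimination ordering ending at any prescribed vertex. Direct each edge toward its earlier end. ∎

**Lemma 2.** *Every canonical MAG $\mathcal M$ is a member.*

*Proof.* Directed paths of $\mathcal M$ are potentially anterior in $\mathcal P$. By Lemma 1(c), there is no almost directed cycle, and a directed cycle could use only block edges. Validity now shows that $\mathcal M$ is ancestral.

Suppose a collider path $\langle X,V_1,\dots,V_m,Y\rangle$ violates maximality as in (K2). Since $\mathcal M$ is ancestral, $V_1\in\mathrm{An}(Y)$ and $V_m\in\mathrm{An}(X)$. An edge $X\to V_1$ would make $V_m$ an ancestor of $Y$, which is impossible. By symmetry, the whole path is bidirected, and so it is bidirected in $\mathcal P$. Using Lemma 1(c), replace each $V_i$ by a vertex of its block lying in $\mathrm{An}_{\mathcal M_0}(\{X,Y\})$. By Lemma 1(b) this gives a bidirected walk in $\mathcal M_0$. The walk contains a path contradicting the maximality of $\mathcal M_0$.

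An unshielded collider of $\mathcal M$ cannot use two block edges, by validity, or exactly one, by Lemma 1(a). So $\mathcal M$ and $\mathcal M_0$ have the same unshielded colliders. They also have the same bidirected edges. In an ancestral graph, a discriminated vertex is a collider iff both its edges on the path are bidirected. Hence (K4) applies. ∎

**Lemma 3.** *Deleting one of the two edges from each of any set of bows preserves the separations of a bow graph. In particular, a bow graph has the separations of a member.*

*Proof.* Take a shortest open walk between two vertices. Suppose it uses an edge $e$ of a bow $Z\Rightarrow Y$ and continues at $Z$ along an edge $f$ to a vertex $V$.

If $V=Y$, then $e,f$ form a loop at $Y$ with arrowheads at both ends. Cutting out this loop leaves the walk open. If $V\ne Y$ is a parent or spouse of $Z$, then (1) supplies a single edge between $V$ and $Y$ with the same end marks as the segment $f,e$. Both cases contradict minimality.

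So $f$, if it exists, is an edge $Z\to V$ belonging to no bow. Then $Z$ is a non-collider whichever edge of the bow is used, and the mark at $Y$ is the same for both. All bow edges on the walk can therefore be exchanged independently for their partners. ∎

**Lemma 4.** *Let $\mathcal D$ be compatible, let $\mathbf U=\mathbf O\cap\mathrm{An}_{\mathcal D}(\mathbf S)$, and let $\prec$ be a topological order of $\mathcal D$ that lists $\mathrm{An}_{\mathcal D}(\mathbf S)$ first. There is a bow graph $\mathcal G$, with canonical MAG $\mathcal M$, such that:*

- *(a) Block edges within $\mathbf U$ are undirected, and the others are directed along $\prec$. Vertices of $\mathbf U$ are free.*
- *(b) If $X,Y$ are adjacent, $X\in\mathrm{An}_{\mathcal D}(Y)$ and $Y\notin\mathbf U$, then $X\to Y$ in $\mathcal G$.*
- *(c) Call a walk in $\mathcal D$ between distinct $X,Y\in\mathbf O$ inducing if its non-colliders are latent and its colliders lie in $\mathrm{An}_{\mathcal D}(\mathbf S\cup\mathrm{Ant}_{\mathcal M}(\{X,Y\}))$. The ends of an inducing walk are adjacent. Vertices outside $\mathbf U$ are spouses in $\mathcal G$ iff an inducing walk between them has arrowheads at both ends.*
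- *(d) If $X\to Y$ in $\mathcal G$ and $X\notin\mathbf U$, then $X\Rightarrow Y$, or $X$ is a direct cause of $Y$, or $X$ is a direct cause of some $Z\in\mathrm{An}_{\mathcal D}(Y)$ with $Z\Rightarrow Y$.*

*Proof.* Define $\mathcal M$ by orienting the blocks as in (a). Vertices of $\mathbf U$ have no arrowheads in $\mathcal M_{\mathcal D}$, so they have none in $\mathcal P$, and the orientation gives them none. The head of a directed block edge is outside $\mathbf U$ and is not an ancestor of the other end in $\mathcal D$. Thus every arrowhead of $\mathcal M$ is an arrowhead of $\mathcal M_{\mathcal D}$. In particular, an unshielded collider within a block would appear in $\mathcal P$, which is impossible. So $\mathcal M$ is canonical, and (b) follows.

Suppose the ends $X,Y$ of an inducing walk are non-adjacent. By Lemma 2 and (K2), they are separated by $\mathbf Z=\mathrm{Ant}_{\mathcal M}(\{X,Y\})\setminus\{X,Y\}$. The walk lies in $\mathrm{An}_{\mathcal D}(\{X,Y\}\cup\mathbf Z\cup\mathbf S)$. Omitting its colliders connects $X$ to $Y$ in the moral graph through latent vertices only. This contradicts (K1).

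We also use a standard observation. If an edge of $\mathcal M_{\mathcal D}$ between $X$ and $Y$ has an arrowhead at $Y$, then so does every inducing path between them. Otherwise, following the path out of $Y$ to the first collider or to $X$ would give $Y\in\mathrm{An}_{\mathcal D}(\{X\}\cup\mathbf S)$.

Define the bidirected edges of $\mathcal G$ by the rule in (c). By the observation, they include those of $\mathcal M$. Each additional one lies beside a directed edge, since its ends are adjacent and outside $\mathbf U$.

To verify (1), let $Z\Rightarrow Y$, and let $W\neq Y$ be a parent or spouse of $Z$. There is an inducing walk from $W$ into $Z$, which is also into $W$ in the spouse case. Append the walk that witnesses $Z\leftrightarrow Y$. The result is inducing because $Z\in\mathrm{Ant}_{\mathcal M}(Y)$. In the spouse case this gives $W\leftrightarrow Y$. In the parent case, $W$ and $Y$ are adjacent and $W\to Z\to Y$, so $W\to Y$.

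For (d), take an inducing path from $X$ into $Y$. If it is into $X$, then $X\Rightarrow Y$. If it is directed, $X$ is a direct cause of $Y$. Otherwise it is directed from $X$ to a first collider $Q$. By acyclicity and $X\notin\mathbf U$, we have $Q\in\mathrm{An}_{\mathcal D}(Y)\setminus\mathrm{An}_{\mathcal D}(\mathbf S)$. Let $Z$ be the first observed vertex on a directed path from $Q$ to $Y$, possibly $Q$ itself. Then $X$ is a direct cause of $Z$, and $Z\notin\mathbf U$. If $Z\ne Y$, go backward from $Z$ to $Q$ and then follow the original path to $Y$. As $X\in\mathrm{An}_{\mathcal D}(Y)$, this is an inducing walk, and it has arrowheads at both ends. By (b) and (c), $Z\Rightarrow Y$. ∎

### B.2 Proof of Theorem 1

(⇒) Take a compatible $\mathcal D$ with local structure $(\mathbf C,\mathbf E,\mathbf H)$, and take $\mathcal G$ from Lemma 4. By Lemma 4(c), all three sets lie in $\mathrm{Adj}(T)$.

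Suppose $T\in\mathbf U$. Then $T$ is free, and $\mathbf C\subseteq\mathbf U$ consists of undirected neighbors. Acyclicity gives $\mathbf C\cap\mathbf E=\emptyset$. Any two vertices of $\mathbf C\cup\mathbf H$ are joined by a walk with latent non-colliders whose only collider is $T\in\mathrm{An}_{\mathcal D}(\mathbf S)$. So they are adjacent. If both lie in $\mathbf H\cap\mathrm{Ch}(T)$, they are outside $\mathbf U$ and the walk can be chosen into both, so they are spouses. Thus (I) holds.

Suppose $T\notin\mathbf U$. Then $T$ has no undirected edge, and Lemma 4(b) gives $\mathbf C\subseteq\mathrm{Pa}(T)$ and $\mathbf E\subseteq\mathrm{Ch}(T)$. Lemma 4(d) gives (II)(b). A vertex of $\mathbf H$ is a spouse of $T$ if it is outside $\mathbf U$, and a free parent otherwise, which gives (II)(c).

For (II)(a), parents in $\mathbf U$ are free. For any other $X\in\mathrm{Pa}(T)\setminus\mathbf C$, Lemma 4(b,d) gives $X\Rightarrow T$, or $X\to Z\Rightarrow T$ with $Z\in\mathrm{An}_{\mathcal D}(T)\setminus\mathbf U$. In the latter case, each observed vertex on a directed path from $Z$ to $T$ is a direct cause of the next. These vertices form a directed path in $\mathcal G$ whose last vertex before $T$ lies in $\mathbf C$. So $Z\in\mathrm{An}_{\mathcal G}(\mathbf C)$.

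(⇐) We use two operations that preserve separations.

*Gadgets.* An edge can be represented using fresh latent and selection vertices as follows.

| Edge | Gadget |
|---|---|
| $V-W$ | $V\to S\leftarrow W$ |
| $V\to W$ with $V$ free | $V\to S\leftarrow L\to W$ |
| $V\leftrightarrow W$ (short form) | $V\leftarrow L\to W$ |
| $V\leftrightarrow W$ (long form) | $V\leftarrow L\to S\leftarrow L'\to W$ |

Other directed edges stay as plain edges. An open passage through a gadget between distinct observed vertices has the end marks of the represented edge. A passage returning to its starting vertex has either two arrowheads, or two tails at a vertex with no incoming edges. In both cases it can be cut out of an open walk. So the resulting DAG, given its selection vertices, has the separations of the mixed graph.

*Edges under selection.* Suppose we add edges into parentless vertices while keeping the DAG acyclic. Suppose also that, for each such vertex, any two among it and its new parents already share a selection child. Then all ancestral sets containing $\mathbf S$, and their moral graphs, are unchanged. By (K1), so are the separations.

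*Case (II).* Call $X\to T$ with $X\notin\mathbf C$, and $T\to Y$ with $Y\notin\mathbf E$, *unwanted*. First delete the unwanted edges that belong to bows, using Lemma 3.

Next consider any remaining unwanted edge $V\to W$ other than an edge into $T$ from a free vertex. By (a) and (b), there are edges $V\to Z\leftrightarrow W$ and a directed path from $Z$ to $W$, none of them unwanted. An open walk can avoid $V\to W$ as follows. If the directed path has no conditioned vertex before $W$, use $V\to Z\to\cdots\to W$. Otherwise use $V\to Z$, descend to the first conditioned vertex, return to $Z$, and use $Z\leftrightarrow W$. Both replacements are open and have the end marks of $V\to W$. So we can delete these edges too.

Now replace undirected edges and the remaining unwanted edges by gadgets. Use the short form for bidirected edges between $T$ and $\mathbf H$, and the long form for all other bidirected edges. For each free parent $V\in\mathbf H$, add a further gadget $V\to S\leftarrow L\to T$, which duplicates an existing edge. Then add $L\to V$ as an edge under selection. The DAG is compatible and has local structure $(\mathbf C,\mathbf E,\mathbf H)$.

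*Case (I).* Use gadgets for the undirected edges and for the edges $T\to Y$ with $Y\notin\mathbf E$. Use the long form for all bidirected edges. Put $\mathbf H_1=\mathbf H\cap\mathrm{Ch}(T)$ and $\mathbf H_0=\mathbf H\setminus\mathbf H_1$.

Add a latent vertex $L^*$ with edges to $\mathbf H_1$, and a selection vertex with parents $\{T,L^*\}\cup\mathbf C\cup\mathbf H_0$. The vertices of $\{T\}\cup\mathbf C\cup\mathbf H_0$ are free. By (I), they are pairwise joined by undirected edges and are parents of all vertices of $\mathbf H_1$, which are pairwise spouses. So passages through this new gadget only duplicate edges of the bow graph, and the separations are unchanged.

Finally add edges from $L^*$ to $\{T\}\cup\mathbf H_0$, from $\mathbf C$ to $T$, and from $T$ to $\mathbf E\setminus\mathrm{Ch}(T)$. These create no cycle and are edges under selection. The resulting local structure is $(\mathbf C,\mathbf E,\mathbf H)$. ∎

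### B.3 Proofs of Theorem 2 and Proposition 1

**Lemma 5.** *Let $Z\rightsquigarrow Y$ and $\mathrm{In}(Z)\ne\emptyset$. Some bow graph contains $Z\Rightarrow Y$ iff $Z\rightsquigarrow Y$ is not visible.*

*Proof.* Suppose $W\ast\!\!\to V_1\leftrightarrow\cdots\leftrightarrow V_m=Z$ witnesses visibility and $Z\Rightarrow Y$. If $V_i\Rightarrow Y$ with $i>1$, then (1) gives $V_{i-1}\leftrightarrow Y$. This edge is not in $\mathcal P$, so it belongs to a bow. The canonical MAG is ancestral, so that bow is $V_{i-1}\Rightarrow Y$. By induction $V_1\Rightarrow Y$. Then (1) makes $W$ adjacent to $Y$, a contradiction.

Conversely, suppose the relation is not visible. Choose a canonical MAG in which $Z$ is a source of its block, so that $Z\to Y$. Let $\mathbf Q$ be the set of vertices joined to $Z$ by a bidirected path in $\mathcal P$, possibly trivial, all of whose vertices $V$ satisfy $V\rightsquigarrow Y$. By Lemma 1(b), no vertex of $\mathbf Q\setminus\{Z\}$ lies in the block of $Y$. Hence $\mathbf Q\subseteq\mathrm{Pa}(Y)$. Vertices of $\mathbf Q$ have in-neighbors, so they have no undirected edges. Add the bows $V\Rightarrow Y$ for $V\in\mathbf Q$.

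By non-visibility, all of $\mathrm{In}(\mathbf Q)$ is adjacent to $Y$. A parent of $V\in\mathbf Q$ lies in $\mathrm{In}(\mathbf Q)$. Indeed, if it is in the block of $V$, then $V\neq Z$ has a spouse in $\mathbf Q$ and Lemma 1(b) applies. So this parent is adjacent to $Y$, and is therefore a parent of $Y$.

A spouse $W\ne Y$ of $V$ is also adjacent to $Y$. Either $W\in\mathbf Q$, or $Y\ast\!\!\to W$ in $\mathcal P$. In the second case, $V\to Y$ and $V\leftrightarrow W$ force $Y\leftrightarrow W$. So (1) holds. ∎

*Proof of Theorem 2.* Suppose the criterion holds. The witnessing path and Lemma 1(a,b) put $X$ and $Y$ in different blocks. Hence every bow graph contains $X\to Y$, and neither vertex is free. Lemma 5 excludes $X\Rightarrow Y$ and $X\to Z\Rightarrow Y$. Theorem 1 with target $Y$ then forces $X\in\mathbf C$.

Suppose the criterion fails. If $\mathrm{In}(Y)=\emptyset$, make the block of $Y$ undirected and use (I) with the empty triple. Otherwise we satisfy (II) with $\mathbf C=\mathrm{Pa}(Y)\setminus\{X\}$, $\mathbf E=\mathrm{Ch}(Y)$ and $\mathbf H=\emptyset$, by the first applicable case below.

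- If $X\rightsquigarrow Y$ does not hold, any canonical MAG works.
- If $\mathrm{In}(X)=\emptyset$, make the block of $X$ undirected, so that $X$ is free.
- If $X\rightsquigarrow Y$ is not visible, Lemma 5 provides $X\Rightarrow Y$.
- Otherwise $X\rightsquigarrow Z\rightsquigarrow Y$ for some $Z$ with $Z\rightsquigarrow Y$ not visible. This $Z$ is outside the block of $X$, since it could otherwise replace $X$ in the witnessing path. So $X\in\mathrm{In}(Z)$, and Lemma 5 provides $X\to Z\Rightarrow Y$ with $Z\in\mathbf C$. ∎

*Proof of Proposition 1.* The arrowheads of $\mathcal P$ can be computed in polynomial time by (K5), so a bow graph is a certificate. For hardness, we reduce from covering the vertices of a graph $\mathcal K$ by three cliques. This is 3-coloring of the complement of $\mathcal K$.

Take $A\to T\leftarrow B$ and $T\to Z_i$ for $i=1,2,3$. For each vertex $v$ of $\mathcal K$, add a vertex $Y_v$ whose parents are $T,Z_1,Z_2,Z_3$ and a new vertex $R_v$. Add $Y_u\leftrightarrow Y_v$ for each edge $uv$. By (K2) this is a MAG. Rules R0 and R1 produce all its arrowheads, so it is the only canonical MAG.

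Consider the triple $(\{A,B\},\{Z_1,Z_2,Z_3\},\emptyset)$. Case (I) fails because $T$ is not free. A bow $T\Rightarrow Y_v$ would violate (1), since $A\notin\mathrm{Pa}(Y_v)$. So (II) requires a bow $Z_i\Rightarrow Y_v$ for each $v$. By (1), the vertices that share an index $i$ form a clique. Conversely, a cover by three cliques defines bows satisfying (1) and (II). ∎

### B.4 Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* Let $\mathcal D_1$ contain $A\to T\leftarrow B$ and $T\to Z\to W$, an edge into $Y$ from each of $A,B,T,Z,W$, and an isolated vertex $R$. Let $\mathcal D_2$ also contain $R\to W$.

For $\mathcal D_2$, rules R0 and R1 give $T\to Z\to W\to Y$, so the PAG contains $T\to Y$. In $\mathcal D_1$, all edges into $Y$ can be made bows simultaneously. By Lemma 3, replacing them by bidirected edges gives an equivalent MAG. So that PAG contains $T\circ\!\!\to Y$.

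In both DAGs, $\mathrm{MB}^+(T)=\mathrm{MB}^+(A)=\mathrm{MB}^+(B)=\mathbf O\setminus\{R\}$, and the separations within this set agree. When either algorithm processes $T$, it records $A\ast\!\!\to T\leftarrow\!\!\ast B$ and $T\ast\!\!\to Y\leftarrow\!\!\ast W$, and it orients $T\to Z$ by R1. When it processes $A$ or $B$, it records $A\ast\!\!\to Y\leftarrow\!\!\ast B$. Thus every recorded edge leaving $\{A,B,T\}$ has an arrowhead at its outer end, and no other variable enters the waitlist. The runs on $\mathcal D_1$ and $\mathcal D_2$ are identical. ∎

*Proof of Theorem 3.* By (K2) and (K4), equivalent MAGs have equivalent induced subgraphs. So arrowheads and tails of $\mathcal P_{\mathbf N'}$ persist in $\mathcal P_{\mathbf N}$ whenever $\mathbf N'\subseteq\mathbf N$, and in particular they persist in $\mathcal P$. Fix a run of R0–R4 that produces the arrowheads of $\mathcal P$. The word "earlier" refers to this run.

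*Step 1: an arrowhead $X\ast\!\!\to Y$ produced by R0 or R3 is in $\mathcal P_{\mathbf N}$ if $\{Y\}\cup\mathrm{In}(Y)\subseteq\mathbf N$.*

This is clear for R0. For R3, the vertices $A,B,X$ lie in $\mathbf N$. In every MAG represented by $\mathcal P_{\mathbf N}$, the vertex $Y$ is a collider between $A$ and $B$, while $X$ has a tail toward one of them, say $A$. A tail at $Y$ would give $Y\to X\to A\ast\!\!\to Y$, which is not ancestral.

*Step 2: if a district $\Gamma$ of $\mathcal P$ satisfies $\Gamma\cup\mathrm{In}(\Gamma)\subseteq\mathbf N$, then its bidirected edges are bidirected in $\mathcal P_{\mathbf N}$.*

Otherwise take the earliest arrowhead on these edges that is missing from $\mathcal P_{\mathbf N}$, say at $Y$ on $X\leftrightarrow Y$. Step 1 excludes R0 and R3. Rule R1 and the first branch of R4 produce directed edges, so they are excluded too.

Suppose R2 produced it, through $V\in\mathrm{In}(Y)\subseteq\mathbf N$. By Lemma 1(c) in $\mathcal P$, the starred edge of R2 is bidirected. It therefore lies in $\Gamma$, and its displayed arrowhead, being earlier, is in $\mathcal P_{\mathbf N}$. If $X\to V\ast\!\!\to Y$, then $\langle Y,X,V\rangle$ is potentially anterior in $\mathcal P_{\mathbf N}$. If $X\ast\!\!\to V\to Y$, then $\langle V,Y,X\rangle$ is. Either case contradicts Lemma 1(c) in $\mathcal P_{\mathbf N}$.

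Suppose the second branch of R4 produced it, on the path $\langle W,V_1,\dots,V_m,A,B\rangle$. The arrowhead at $B$ is excluded by the previous paragraph, since $A\ast\!\!\to V_m\to B$ was oriented earlier. It remains to treat the arrowheads at $A$. The vertex set $\mathbf N'$ of the path lies in $\Gamma\cup\mathrm{In}(\Gamma)$. By (K4), the only separator of $W$ and $B$ in the subgraph induced on $\mathbf N'$ is $\{V_1,\dots,V_m\}$. By (K2), $A\notin\mathrm{Ant}(\{W,B\})$ and $V_m\in\mathrm{Ant}(\{W,B\})$ in every MAG equivalent to this subgraph. So both arrowheads at $A$ are in $\mathcal P_{\mathbf N'}$, and hence in $\mathcal P_{\mathbf N}$, a contradiction.

*Step 3: if $V$ is settled, then $\mathbf N$ contains its district $\Gamma$ in $\mathcal P$, the set $\mathrm{In}(\Gamma)$, and its neighbors along block edges of $\mathcal P$.*

Under rule 1 of Definition 4, these vertices lie in $\mathrm{MB}^+(V)$ by (K3). Under rule 2, they lie in $\mathrm{MB}^+(X)$ for the interior in-neighbor $X$, by Lemma 1(a) and (K3). Under rule 3, Lemma 1(b) places $V$ and its block in the district of a previously settled vertex, and induction applies.

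*Step 4: conclusion.*

Let $\mathbf K$ be a settled block. An edge of $\mathcal P_{\mathbf N}$ leaving $\mathbf K$ already has an arrowhead. An additional arrowhead in $\mathcal P$ would make it bidirected, contrary to Steps 2 and 3. So these edges have the same arrowheads in both graphs.

Suppose $\mathcal P$ has an arrowhead $X\ast\!\!\to Y$ with $X,Y\in\mathbf K$, and take the earliest. Steps 1 and 2 exclude R0, R3 and the second branch of R4.

If R1 produced it from $W\ast\!\!\to X$, then $W\in\mathbf N\setminus\mathbf K$ by Step 3 and minimality. So $W\ast\!\!\to X$ is in $\mathcal P_{\mathbf N}$. Lemma 1(a) makes $W$ adjacent to $Y$, a contradiction.

In the remaining cases there are earlier arrowheads $X\ast\!\!\to V\ast\!\!\to Y$, and one of these two edges is directed in $\mathcal P$. Again $V\in\mathbf N\setminus\mathbf K$, so both arrowheads are in $\mathcal P_{\mathbf N}$. Lemma 1(a) gives $X\leftrightarrow V$, and Lemma 1(b) gives $Y\leftrightarrow V$, a contradiction.

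Thus all edges of $\mathcal P_{\mathbf N}$ meeting $\mathbf K$ have the same arrowheads in $\mathcal P$. By Step 3, no in-neighbor or block edge of $\mathbf K$ lies outside $\mathbf N$. ∎

### B.5 Proof of Theorem 4

**Lemma 6.** *Let $\mathcal M$ be a member and $\mathbf B\subseteq\mathrm{Ch}_{\mathcal M}(X)$.*

- *(a) If a directed path from $X$ ends at $W\in\mathrm{MB}(X)$, and all its vertices adjacent to $X$ lie in $\mathbf B$, then $W\in\mathrm{Reach}(X,\mathbf B)$.*
- *(b) $\mathrm{Reach}(X,\mathbf B)\subseteq\mathrm{De}_{\mathcal M}(X)$.*

*Proof.* (a) Use induction on the length. If $W$ is adjacent to $X$, then $W\in\mathbf B$. Otherwise, the intermediate vertices that lie in $\mathrm{MB}(X)$ belong to the final set by induction. The path is then open given every permitted conditioning set, so $W$ is added.

(b) Suppose the current set consists of descendants of $X$, and let $W\notin\mathrm{De}(X)$ be non-adjacent to $X$. A proper descendant of $X$ has an arrowhead, so all anterior paths from it are directed. Hence the separator in (K3) contains no descendant of $X$. It is a permitted conditioning set, so $W$ is not added. ∎

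**Lemma 7.** *Whether a partial orientation of a block extends to a valid one can be decided in polynomial time.*

*Proof.* We adapt Dor and Tarsi (1992). Repeatedly remove a vertex whose remaining neighbors form a clique, and which has no prescribed undirected edge and no prescribed edge pointing to a remaining vertex. Direct its remaining edges toward it. When no vertex qualifies, make the remaining edges undirected. Accept if this respects the prescription and, when the block has in-neighbors, no edge remains. On acceptance the orientation is valid.

Conversely, suppose a valid extension exists. If it directs some remaining edge, choose among the heads of such edges one that is last in a topological order. This vertex qualifies for removal, a contradiction. So the extension leaves all remaining edges undirected, and the procedure accepts. ∎

*Proof of Theorem 4.*

*Probed variables.* Let $V$ be chosen in Step 2 of the algorithm, and take a shortest path of block edges from $\mathrm{Adj}^+(T)$ to $V$. Every edge on it has an interior end. An unshielded collider containing such an edge would lie in $\mathrm{MB}^+$ of that end, and would be oriented in $\mathcal P_{\mathbf N}$. Hence $V\in\mathbf R(T)$. The vertex $V$ then becomes interior, so it is chosen only once. This proves termination and part 3.

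*Configurations.* At termination, $\mathrm{Adj}^+(T)$ is settled and $\mathrm{MB}^+(\mathrm{Adj}^+(T))$ is interior. Theorem 3 and Definition 4 give two closure properties. First, the district in $\mathcal P$ of a settled vertex is settled. Second, in any canonical MAG, a child of a settled interior vertex is settled.

Fix $X\in\mathrm{Adj}^+(T)$. By Theorem 3, a configuration at $X$ specifies all parents, spouses and undirected edges of the vertices in $\mathbf J_X$. It also specifies the children of those that are interior. So it extends to a bow graph with no further bows.

Conversely, take a bow graph $\mathcal G$. Let $\mathbf J$ be the set of settled vertices joined to $\{X\}\cup\mathrm{Ch}(X)$ by a bidirected path of $\mathcal G$, possibly trivial. By Lemma 3, $\mathbf J\subseteq\mathrm{MB}^+(X)$, so $\mathbf J\subseteq\mathbf J_X$. Also, $\mathbf J$ is a union of districts of $\mathcal P$. Delete the bidirected edge of every bow not contained in $\mathbf J$. Condition (1) survives, since all remaining spouses of a vertex in $\mathbf J$ lie in $\mathbf J$. We obtain a configuration at $X$, which we call the *restriction* of $\mathcal G$.

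*Part 1.* By Lemma 6, $\mathrm{Reach}(Z,\mathrm{Ch}(Z))=\mathrm{De}(Z)\cap\mathrm{MB}(Z)$ in every canonical MAG. In (II)(a), both $Z$ and the vertices of $\mathbf C$ are parents of $T$, so $\mathbf C\subseteq\mathrm{MB}^+(Z)$. Hence Step 3 evaluates (I) and (II) correctly for any extension of the configuration. By Theorem 1, every output triple is in $\mathcal I(T)$.

Conversely, let $\mathcal G$ witness a triple in Theorem 1. Every bow used in (I) or (II) lies within $\mathrm{Adj}^+(T)$, and it either contains $T$ or joins two children of $T$. The restriction at $T$ keeps these bows and all directed edges, and free vertices remain free. So the triple is output.

*Part 2.* The adjacencies and arrowheads are correct by Theorem 3. Consider a remaining mark, at $X$ on an edge to $Y$. By (K2), it is a circle iff some compatible $\mathcal D$ satisfies

$$X\notin\mathrm{An}_{\mathcal D}(\{Y\}\cup\mathbf S).\tag{2}$$

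Suppose the edge is a block edge. A valid orientation containing $Y\to X$ gives a member with an arrowhead at $X$, by Lemma 2. Conversely, under (2) we may choose $Y\prec X$ in Lemma 4, which gives such an orientation.

Now suppose the edge is not a block edge and Step 4 outputs a circle. Extend the configuration to a bow graph. We claim that every directed path from $X$ to $Y$ contains an edge of a bow. Let $W\to V$ be its first edge into $\mathbf A$. Either $W=X$, or $W\in\mathrm{MB}(X)$ because $X$ and $W$ share the child $V$. In the latter case, the vertices before $V$ that are adjacent to $X$ are children of $X$ outside $\mathbf A$. Lemma 6(a) then gives $W\in\mathrm{Reach}(X,\mathrm{Ch}(X)\setminus\mathbf A)$. In both cases $W\Rightarrow V$, which proves the claim.

Delete the directed edges of all bows, using Lemma 3. Replace undirected edges by gadgets and bidirected edges by short-form gadgets. Since $X\Rightarrow Y$, neither $X$ nor any of its descendants has an undirected edge. So the resulting compatible DAG satisfies (2).

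Conversely, let $\mathcal D$ satisfy (2), and take $\mathcal G$ from Lemma 4. Put $\mathbf A=\mathrm{Ch}_{\mathcal G}(X)\setminus\mathrm{De}_{\mathcal D}(X)$, which contains $Y$. No descendant of $X$ lies in $\mathbf U$. By Lemma 4(d), every directed edge from $\mathbf O\cap\mathrm{De}_{\mathcal D}(X)$ to $\mathbf A$ belongs to a bow.

Let $W\to V$ be an edge examined in Step 4. The vertices of $\mathrm{Ch}_{\mathcal G}(X)\setminus\mathbf A$ are children of $X$ in $\mathcal M_{\mathcal D}$. So Lemma 6(b) gives a directed path $X=W_0\to\cdots\to W_j=W$ in $\mathcal M_{\mathcal D}$. Since $X\notin\mathbf U$, each of its vertices is an ancestor of the next in $\mathcal D$. Hence the path lies in $\mathrm{De}_{\mathcal D}(X)$, and it is directed in $\mathcal G$ by Lemma 4(b).

Going backward along the path, (1) and the previous paragraphs give $W_i\Rightarrow V$ for every $i$. Thus each $W_i$ lies in $\mathrm{MB}^+(X)$ and is interior. Going forward, the second closure property shows that each $W_i$, and $V$, is settled. Therefore $W,V\in\mathbf J$, and the restriction at $X$ keeps the bow $W\Rightarrow V$. So Step 4 outputs a circle. ∎
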